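\documentclass[10pt,twocolumn,aps,prl,a4paper]{revtex4-2}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\nc}{\newcommand}
\nc{\ket}[1]{|#1\rangle}
\nc{\bra}[1]{\langle#1|}
\nc{\proj}[1]{|#1\rangle\!\langle#1|}
\nc{\tr}{\operatorname{Tr}}
\nc{\ox}{\otimes}
\nc{\dg}{\dagger}
\nc{\1}{{\openone}}
\nc{\cA}{\mathcal{A}} \nc{\cE}{\mathcal{E}} \nc{\cN}{\mathcal{N}}
\nc{\cS}{\mathcal{S}} \nc{\cT}{\mathcal{T}} \nc{\cU}{\mathcal{U}}

\begin{document}

\title{Reliability Function of Degradable Qubit Channels at High Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how fast the error can decay when quantum information is sent through a noisy quantum channel at a rate below the capacity. For every finite-dimensional channel we prove a lower bound on the reliability function. It is a series of single-copy R\'enyi quantities, each of which depends on two input states and has its own order. For every non-unitary degradable qubit channel of positive quantum capacity we prove a matching upper bound, at all rates between the capacity and a strictly smaller critical value. This determines the reliability function in that range. The same results hold for entanglement-assisted classical communication, and the upper bound extends, under explicit regularity conditions, to a class of covariant channels of any dimension. For amplitude damping near the capacity, the answer is strictly larger than the single-copy Petz formula that governs classical-quantum channels. The optimal codes superpose several random codes with exponentially different weights.
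\end{abstract}

\maketitle

The capacity of a channel tells us at which rates the error can be made to vanish, and the reliability function tells us how fast. At high rates the latter has been known for classical channels since the 1960s~\cite{Gallager,SGB}. For classical-quantum (CQ) channels, Dalai~\cite{Dalai} proved the upper bound, and Li and Yang~\cite{LY} and Renes~\cite{Renes} proved the matching lower bound conjectured by Holevo~\cite{Holevo}. Above a critical rate the answer is
\begin{equation}\label{eq:cq}
\max_{\frac12\le\alpha\le1}\frac{1-\alpha}{\alpha}\,[I_\alpha(\cN)-r],
\end{equation}
where $r$ is the rate and $I_\alpha(\cN)$ is the Petz R\'enyi information of the channel. Li and Yang asked what happens for other tasks, and in particular for entanglement-assisted communication over quantum channels.

Much less is known once the input is quantum. For the transmission of quantum information, lower bounds go back to Hamada~\cite{Hamada} and Barg~\cite{Barg}, and Berta, Cheng and Yao~\cite{BCY} obtained the analogue of Eq.~\eqref{eq:cq}, with a regularized Petz coherent information, as a lower bound. Matching upper bounds are available for channels of dephasing type~\cite{TBR,BCY} and for erasure channels~\cite{MF}. For entanglement-assisted communication, the analogous lower bound is due to Cheng and Liu~\cite{CL}. Cheng and Berta~\cite{CB} then found that the Petz information in it is strictly superadditive, already for amplitude damping. So even for this basic model of energy loss, whose two capacities have simple formulas, the best lower bounds involve an optimization over arbitrarily many channel uses, and to our knowledge neither reliability function has been determined at any rate below the capacity.

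In this letter, we determine both reliability functions at high rates for all non-unitary degradable qubit channels of positive quantum capacity, and for a class of channels in higher dimensions. The formula involves only one copy of the channel. In place of the single input and the single order in Eq.~\eqref{eq:cq}, it has a sequence of each. As a lower bound, it holds for every finite-dimensional channel at every rate.

\emph{Communication with a quantum channel}---All systems are finite-dimensional and logarithms are to base 2. Let $\cN$ be a channel from $A$ to $B$. Let $V:A\to BE$ be its Stinespring isometry with minimal environment, and $\cN^c(\rho)=\tr_BV\rho V^\dg$ its complementary channel. The channel is degradable if $\cN^c$ is the composition of $\cN$ with another channel. For a vector $\Psi$, a subscript as in $\Psi_E$ denotes a marginal of $\proj{\Psi}$.

We treat two tasks together and label them by $\kappa\in\{0,1\}$. In quantum communication ($\kappa=0$), Alice encodes one half of a maximally entangled state $\Phi$ of Schmidt rank $M$ into $A^n$, and Bob applies a decoding channel to $B^n$. If the final state is $\varrho$, the error is $1-\bra{\Phi}\varrho\ket{\Phi}$. In entanglement-assisted classical communication ($\kappa=1$), Alice and Bob share an arbitrary state. Alice encodes one of $M$ equiprobable messages by a channel from her share to $A^n$, and Bob measures $B^n$ together with his share. The error is the probability of a wrong decision.

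Let $P^{(n)}_{\kappa}(\cN,r)$ be the infimum of the error over all codes with $M=\lceil2^{nr}\rceil$. The reliability function is
\begin{equation}\label{eq:rel}
E_\kappa(\cN,r):=\limsup_{n\to\infty}\frac{-1}{n}\log P^{(n)}_{\kappa}(\cN,r).
\end{equation}

\emph{R\'enyi information with two input states}---Our formula is built from the following quantity.

\begin{definition}\label{def:J}
For full-rank states $\rho,\omega$ on $A$ and $\alpha\in[\frac12,1)$, let
\begin{align}
J_\alpha(\rho,\omega)&:=\frac{\alpha}{\alpha-1}\log\tr\big[\Xi^{1/\alpha}\big],\label{eq:J}\\
\Xi&:=\tr_E\big[\cN^c(\omega)^{\alpha-1}\,V\rho^{1+\kappa(1-\alpha)}V^\dg\big].\nonumber
\end{align}
\end{definition}

Let $\psi_{RBE}$ be the image under $V$ of a purification of $\rho$. The two marginals of a pure state have the same nonzero spectrum, so
\begin{equation}\label{eq:dual}
J_\alpha(\rho,\omega)=-\widetilde D_{1/\alpha}\big(\psi_{RE}\,\big\|\,\psi_R^{-\kappa}\ox\cN^c(\omega)\big),
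\end{equation}
where $\widetilde D$ is the sandwiched R\'enyi divergence. Moreover $\tr_E[\psi_E^{\alpha-1}\proj{\psi}]=\psi_{RB}^\alpha$. Hence $J_\alpha(\rho,\rho)$ is the Petz coherent information for $\kappa=0$ and the Petz mutual information for $\kappa=1$, and for $\omega=\rho$ Eq.~\eqref{eq:dual} is the duality of Refs.~\cite{TBH,HT}.

\begin{definition}\label{def:ladder}
A ladder consists of full-rank states $\rho_0,\ldots,\rho_m$ on $A$ and orders $\alpha_0,\ldots,\alpha_{m-1}\in[\frac12,1)$, where $m\ge0$. Put
\[
\gamma_j:=\frac{1-\alpha_j}{1+\kappa(1-\alpha_j)},\qquad \Gamma_j:=\gamma_0\gamma_1\cdots\gamma_j .
\]
The ladder exponent is the supremum over all ladders
\begin{equation}\label{eq:L}
L_\kappa(\cN,r):=\sup\frac{\sum_{j<m}\Gamma_j\,[J_{\alpha_j}(\rho_j,\rho_{j+1})-r]}{1-\kappa\sum_{j<m}\Gamma_j}.
\end{equation}
\end{definition}

The weights decay geometrically, $\Gamma_j\le(2+\kappa)^{-j-1}$, so that $\sum_j\Gamma_j\le1/(1+\kappa)$. For quantum communication the expression reads
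\begin{align*}
&(1-\alpha_0)[J_{\alpha_0}(\rho_0,\rho_1)-r]\\
&\quad+(1-\alpha_0)(1-\alpha_1)[J_{\alpha_1}(\rho_1,\rho_2)-r]+\cdots.
\end{align*}
For either task, a constant ladder with $m\to\infty$ gives $\frac{1-\alpha}{\alpha}[J_\alpha(\rho,\rho)-r]$, as in Eq.~\eqref{eq:cq}.

\emph{Main results}---Our first result is that the ladder exponent is always achievable.

\begin{theorem}\label{thm:lower}
For every channel $\cN$, every $r\ge0$ and $\kappa\in\{0,1\}$,
\begin{equation}
\liminf_{n\to\infty}\frac{-1}{n}\log P^{(n)}_{\kappa}(\cN,r)\ge L_\kappa(\cN,r).
\end{equation}
\end{theorem}

The upper bound concerns channels whose Kraus operators shift a basis by distinct amounts. We call $\cN$ a \emph{shift channel} if there are orthonormal bases, labelled by subsets of a finite abelian group, in which
\begin{equation}\label{eq:shift}
V\ket{a}=\sum_{e\in\cE}\phi_{a,e}\sqrt{W(e|a)}\,\ket{a-e}^B\ket{e}^E,\quad a\in\cA.
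\end{equation}
Here $W$ is a stochastic matrix and $|\phi_{a,e}|=1$. Examples are all qubit channels with two Kraus operators and the multilevel amplitude damping channels.

Let $\cS=\{(a,e):W(e|a)>0\}$. A distribution $Q$ on $\cS$ has marginals $Q_A$, $Q_B$, $Q_E$, where $b=a-e$. We write $p\times W$ for the distribution $p(a)W(e|a)$ and $pW$ for its marginal on $\cE$, and we identify distributions with diagonal states. Define
\begin{align}
c(Q)&:=\kappa H(Q_A)+H(Q_B)-H(Q_E),\\
\Delta(Q)&:=D(Q\|Q_A\times W),
\end{align}
and $C:=\max_pc(p\times W)$.

\begin{definition}\label{def:regular}
A shift channel is regular for the task $\kappa$ if the following hold.

(R1) The maximizer $p^*$ of $c(p\times W)$ is unique and has full support.

(R2) With $Q^*=p^*\times W$, the ratio $Q^*_E(e)/Q^*_B(a-e)$ on $\cS$ is not a function of $a$ alone.

(R3) The rows $W(\cdot|a)$ are linearly independent, or they are all equal.

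(R4) If $\kappa=0$, the map $p\mapsto(p\times W)_B$ is injective, and the channel is degradable whenever $W$ is replaced by a sufficiently close $W'$ with support $\cS$.
\end{definition}

Condition (R2) says that the dispersion is positive. For a regular channel, $C$ is the capacity of the task. Indeed, the capacity formulas of Refs.~\cite{DS,BSST} are concave in the input, and the channel is covariant under the characters of the group, so diagonal inputs suffice.

\begin{theorem}\label{thm:exact}
Let $\cN$ be a shift channel that is regular for the task $\kappa$. There is a critical value $r_c<C$ such that for $r_c\le r\le C$,
\begin{equation}\label{eq:exact}
E_\kappa(\cN,r)=L_\kappa(\cN,r).
\end{equation}
In this range the limit in Eq.~\eqref{eq:rel} exists, and ladders of diagonal states suffice.
\end{theorem}

For qubits the regularity conditions exclude only trivial degradable channels.

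\begin{corollary}\label{cor:qubit}
(i) Theorem~\ref{thm:exact} applies, for both tasks, to every degradable channel from a qubit to a qubit that is not unitary and has positive quantum capacity.

(ii) Let $\cN$ be amplitude damping with damping probability in $(0,\frac12)$ if $\kappa=0$, or in $(0,1)$ if $\kappa=1$. Then Theorem~\ref{thm:exact} applies, and for all $r<C$ close enough to $C$,
\begin{equation}\label{eq:strict}
E_\kappa(\cN,r)>\sup_{\rho,\;\frac12\le\alpha<1}\frac{1-\alpha}{\alpha}[J_\alpha(\rho,\rho)-r].
\end{equation}
\end{corollary}

The corollary is proved in Appendix D. Theorem~\ref{thm:lower} rests on the observation that one component of a code can mask the leakage of another. Theorem~\ref{thm:exact} rests on a maximum principle that finds a component which is not masked. We explain each idea and then use it to prove the corresponding theorem.

\emph{Masking the leakage}---A quantum code works if the environment is decoupled from the message. Fidelity is insensitive to a small correlated term that sits on top of a larger decoupled one. A code built from $\rho_0^{\ox n}$ fails when the environment is in an atypical state, and we can supply a decoupled background there by superposing a second code, built from $\rho_1^{\ox n}$. The second code has failures of its own, which are masked by a third, and so on.

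The next lemma makes this quantitative. Its point is that the marginal $\Psi_E$ in Eq.~\eqref{eq:Z} is that of the whole state.

\begin{lemma}\label{lem:oneshot}
Let $\Psi_{RBE}$ be the image under $V$ of a purification of a full-rank state, and let $\Psi=\Psi'+\Psi''$ be any decomposition into two vectors. For one use of $\cN$ and any $M$, there is a code for the task $\kappa$ with error at most $48(\|\Psi''\|^2+MZ)$, where
\begin{equation}\label{eq:Z}
Z:=\Big\|\tr_{RE}\big[\big(\Psi_R^{\kappa/2}\ox\Psi_E^{-1/2}\big)\proj{\Psi'}\big]\Big\|_2^2
\end{equation}
and $\Psi_R^0:=\1_R$.
\end{lemma}

The proof, given in Appendix B, uses Gaussian random codes~\cite{HSW} and position-based coding~\cite{AJW}.

\emph{Proof of Theorem~\ref{thm:lower}}---Fix a ladder, and let $L$ be the value of the fraction in Eq.~\eqref{eq:L}. Write $J_j=J_{\alpha_j}(\rho_j,\rho_{j+1})$ and $s_j=(1-\alpha_j)/\alpha_j\in(0,1]$, so that $\gamma_j=s_j/(1+s_j+\kappa s_j)$. Define $u_m=0$ and
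\begin{equation}\label{eq:rec}
u_j=\gamma_j\,(J_j-r+\kappa L+u_{j+1}),\qquad j<m.
\end{equation}
Then $u_0=L$. Put $N=\sum_j2^{nu_j}\ge2^{nL}$ and $w_j=2^{nu_j}/N$. With $\psi_j$ the vector on $RBE$ associated with $\rho_j$, let
\[
\Psi=\sum_{j=0}^m\sqrt{w_j}\,\ket{j}\ox\psi_j^{\ox n}.
\]
The label $j$ belongs to the reference system. We have
\begin{align}
\Psi_E&\ge w_{j+1}\,\cN^c(\rho_{j+1})^{\ox n}\quad\text{for each }j<m,\label{eq:domE}\\
\Psi_R&\le(m+1)\bigoplus\nolimits_jw_j\,(\psi_j)_R^{\ox n}.\label{eq:domR}
\end{align}

We split each term with $j<m$ by the pinching argument of Ref.~\cite{Hayashi}. Let $S_j=[(\psi_j)_R^{-\kappa}\ox\cN^c(\rho_{j+1})]^{\ox n}$ and $\varrho_j=(\psi_j)_{RE}^{\ox n}$. Let $\bar\varrho_j$ be the pinching of $\varrho_j$ by the eigenspaces of $S_j$, and let $\Pi_j$ be the projector $\{\bar\varrho_j\le\lambda_jS_j\}$, where
\[
\lambda_j:=\frac{w_{j+1}}{M\,w_j^{1+\kappa}}.
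\]
Data processing and Eq.~\eqref{eq:dual} give $\tr\bar\varrho_j^{1+s_j}S_j^{-s_j}\le2^{-ns_jJ_j}$. The operators $\bar\varrho_j$, $S_j$, $\Pi_j$ commute, and $\varrho_j\le\mathrm{poly}(n)\,\bar\varrho_j$. Therefore
\begin{align}
\|(\1-\Pi_j)\psi_j^{\ox n}\|^2&\le\lambda_j^{-s_j}2^{-ns_jJ_j},\label{eq:bad}\\
\|S_j^{-\frac14}\Pi_j\varrho_j\Pi_jS_j^{-\frac14}\|_2^2&\le\mathrm{poly}(n)\,\lambda_j^{1-s_j}2^{-ns_jJ_j}.\label{eq:good}
\end{align}

Apply Lemma~\ref{lem:oneshot} to $\cN^{\ox n}$, with $\Psi'=\sum_{j<m}\sqrt{w_j}\ket{j}\ox\Pi_j\psi_j^{\ox n}$. The positive operator inside the norm in Eq.~\eqref{eq:Z} increases with $\Psi_R$ and decreases with $\Psi_E$. After we insert Eq.~\eqref{eq:domR}, it becomes a sum over $j$, and in the $j$th term we insert Eq.~\eqref{eq:domE}. Passing from the marginal on $B$ to that on $RE$, we get
\[
Z\le(m+1)^2\sum_{j<m}\frac{w_j^{2+\kappa}}{w_{j+1}}\,\|S_j^{-\frac14}\Pi_j\varrho_j\Pi_jS_j^{-\frac14}\|_2^2 .
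\]
By Eqs.~\eqref{eq:bad} and \eqref{eq:good} and the choice of $\lambda_j$,
\[
P^{(n)}_\kappa(\cN,r)\le\mathrm{poly}(n)\Big[w_m+\sum_{j<m}w_j\lambda_j^{-s_j}2^{-ns_jJ_j}\Big].
\]
Here $w_m=1/N\le2^{-nL}$. By Eq.~\eqref{eq:rec} and $M\le2^{nr+1}$, the $j$th summand is at most $2N^{-1-\kappa s_j}2^{n\kappa s_jL}\le2\cdot2^{-nL}$. Taking the supremum over ladders completes the proof.
\qed

\emph{A potential on types}---The classical sphere-packing argument first restricts the code to one type class, and then replaces the channel by a worse one~\cite{SGB,Haroutunian}. The first step is not available here, since the other types help by masking. We instead compare the weights of all types with a fixed function $v$, and work at the type whose weight is largest relative to $2^{nv}$. The next lemma provides this function. We write $|\cdot|$ for the Euclidean norm and
\[
\Sigma(t):=\sup\sum_{j<m}\Gamma_j\,[J_{\alpha_j}(\rho_j,\rho_{j+1})-t],
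\]
where the supremum is over ladders of diagonal states.

\begin{lemma}\label{lem:key}
Let $\cN$ be a regular shift channel and $\lambda>0$. For every $t<C$ close enough to $C$, there are continuous functions $v$ and $g$, on the distributions on $\cA$ and on $\cE$ respectively, with the following properties.

(a) $0\le v\le\Sigma(t)$.

(b) $v(Q_A)-\Delta(Q)\le g(Q_E)$ for every $Q$ on $\cS$.

(c) For every $p$ there is a stochastic matrix $W'$ with support $\cS$ and $|W'-W|\le\lambda$, such that $Q=p\times W'$ obeys
\[
\Delta(Q)=v(p),\qquad c(Q)-\kappa\Delta(Q)+g(Q_E)\le t.
\]

(d) If $\kappa=0$, this matrix has the form
\[
W'(e|a)=W(e|a)\,2^{x(a-e)+y(e)-z(a)},
\]
where $x$ and $y$ are bounded uniformly in $p$ and have mean zero under $Q_B$ and $Q_E$. For every distribution $p'$,
\[
v(p')+\sum\nolimits_ap'(a)z(a)\le\lambda|p'-p|^2,
\]
with equality at $p'=p$.
\end{lemma}

For quantum communication there is a further difficulty. Bob and the environment cannot in general find the input type by separate measurements, so different types interfere. We isolate one of them with a polynomial filter of small Schmidt rank. Such filters are familiar from proofs of area laws~\cite{AKLV}, and their role here is related in spirit to the blowing-up arguments of Ref.~\cite{BT}.

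\begin{lemma}\label{lem:filter}
For every type $p$ on $\cA^n$ there is a real function $T$ of the type with $T(p)=1$, $|T|\le1$, and $|T(p')|\le2\exp(-n^{5/12})$ for $|p'-p|\ge n^{-1/3}$, such that for $b^n+e^n\in\cA^n$,
\begin{equation}\label{eq:filter}
T\big(\mathrm{type}(b^n+e^n)\big)=\sum_{i=1}^{N}f_i(b^n)h_i(e^n),
\end{equation}
where $|f_i|,|h_i|\le1$ and $\log N=O(n^{3/4}\log n)$.
\end{lemma}

Both lemmas are proved in Appendix C.

\emph{Proof of Theorem~\ref{thm:exact}}---Let $L$ be the supremum in Eq.~\eqref{eq:L} restricted to diagonal ladders. By Theorem~\ref{thm:lower}, it suffices to show that $E_\kappa(\cN,r)\le L$.

For diagonal states $J_\alpha\le C$, by Lemma~\ref{lem:var} in Appendix A. Hence $0\le L\le C-r$. Fix a small $\lambda>0$, which will depend only on the channel, and put $t=r-\kappa L-2\eta$ with $\eta>0$. If $r$ is close to $C$ and $\eta$ is small, Lemma~\ref{lem:key} applies. The definition of $L$ gives $\Sigma(r-\kappa L)\le L$, and so by (a),
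\begin{equation}\label{eq:maxv}
\max v\le L+(2-\kappa)\eta .
\end{equation}

Consider any sequence of codes of rate $r$, with errors $\varepsilon_n$. Let $q(p')$ be the probability that a measurement of the channel input in the basis $\{\ket{a^n}\}$ yields the type $p'$, averaged over the messages when $\kappa=1$. Let $p$ be a type that attains
\begin{equation}\label{eq:mu}
\mu:=\max_{p'}q(p')2^{-nv(p')}\ge2^{-n\max v-o(n)} .
\end{equation}
Let $W'$ and $Q$ be given by (c) for this $p$. They depend on $n$, but all estimates below are uniform.

The vectors $V\ket{a}$ have disjoint supports in the product basis of $BE$. So a measurement of $B^nE^n$ in this basis has the statistics of the classical channel $W$. In particular, the probability $P(\tau)$ that the environment has type $\tau$ satisfies, by (b),
\begin{equation}\label{eq:env}
P(\tau)\le\!\!\sum_{Q':\,Q'_E=\tau}\!\!q(Q'_A)2^{-n\Delta(Q')}\le\mu\,2^{ng(\tau)+o(n)},
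\end{equation}
where $Q'$ runs over joint types. We claim that
\begin{equation}\label{eq:claim}
\varepsilon_n\ge\mu\,2^{-o(n)}.
\end{equation}
With Eqs.~\eqref{eq:maxv} and \eqref{eq:mu}, this gives the theorem as $\eta\to0$.

We first take $\kappa=1$. Round $Q$ to a joint type on $\cS$ with the same marginal $p$, which changes the quantities in (c) by $o(1)$. Let $\cT_A,\cT_B,\cT_E$ be the type classes of its marginals. Let $\Pi$ project $B^nE^n$ onto the basis vectors of joint type $Q$, and let $\Pi^B$ and $\Pi^E$ project onto $\cT_B$ and $\cT_E$. Given an input in $\cT_A$, the joint type $Q$ has probability $\nu=2^{-n\Delta(Q)+o(n)}$.

Let $\Psi_i$ purify the state after $V^{\ox n}$ for message $i$, and let $\{\Lambda_i\}$ be the decoder. Evaluate the identity $\Pi=\Pi\Lambda_i\Pi^E+\Pi(\1-\Lambda_i)$ in $\Psi_i$ and average over $i$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
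q(p)\nu\le\sqrt{\xi\,P(Q_E)}+\sqrt{q(p)\nu\,\varepsilon_n},
\end{equation}
where $\xi=\frac1M\sum_i\bra{\Psi_i}\Pi\Lambda_i\Pi\ket{\Psi_i}$.

The operators $\bra{e^n}\Pi V^{\ox n}$, $e^n\in\cT_E$, implement different shifts, so they are orthogonal in the Hilbert--Schmidt inner product. By permutation symmetry each has squared norm $\nu|\cT_A|/|\cT_E|$. The Choi matrix of the map with these Kraus operators is therefore at most this number times $\1\ox\Pi^B$, which is the Choi matrix of $\varrho\mapsto\tr[\varrho]\,\Pi^B$. Under the latter map Bob's state does not depend on $i$. Hence $\xi\le\nu|\cT_A||\cT_B|/(M|\cT_E|)$, and Eq.~\eqref{eq:CS} becomes
\[
\sqrt{\varepsilon_n}\ge\sqrt{q(p)\nu}-\sqrt{\frac{P(Q_E)\,2^{nc(Q)+o(n)}}{q(p)\,M}}.
\]
By (c), $q(p)\nu=\mu2^{o(n)}$. By Eq.~\eqref{eq:env} and (c), the fraction is at most $2^{n(t-r)+o(n)}=2^{-n(L+2\eta)+o(n)}$. This is exponentially smaller than $\mu\ge2^{-n(L+\eta)-o(n)}$, which proves Eq.~\eqref{eq:claim}.

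Now take $\kappa=0$, and suppose that Eq.~\eqref{eq:claim} fails. Then $\varepsilon_n/\mu$ decays exponentially along a subsequence, to which we pass. Let $\psi_{KA^nF}$ be the encoded state, where $K$ is the half of $\Phi$ that is kept and $F$ purifies the encoder. Put $\Psi=V^{\ox n}\psi$. By Uhlmann's theorem, $\Psi_{KE^nF}$ is within Bures distance $\sqrt{2\varepsilon_n}$ of the product of $\1_K/M$ with some state. That state is equally close to $\Psi_{E^nF}$. So, after adding an idle ancilla on Bob's side, there is a vector $\zeta$ with
\begin{equation}\label{eq:zeta}
\|\Psi-\zeta\|^2\le8\varepsilon_n,\qquad\zeta_{KE^nF}=\frac{\1_K}{M}\ox\Psi_{E^nF}.
\end{equation}

Let $V'$ be the isometry of Eq.~\eqref{eq:shift} with $W'$ in place of $W$. Let $X$, $Y$, $Z$ be the $n$th tensor powers of the diagonal matrices $2^{x/2}$, $2^{y/2}$, $2^{z/2}$. By (d),
\[
(X\ox Y)V^{\ox n}=V'^{\ox n}Z .
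\]
By (d) and the choice of $p$, the component of $Z\psi/\sqrt\mu$ of type $p'$ has squared norm at most $2^{n\lambda|p'-p|^2}$, and exactly $1$ when $p'=p$.

Put $\delta=n^{-1/3}$. Let $\Pi^B$ and $\Pi^E$ now project onto the types within distance $k\delta$ of $Q_B$ and $Q_E$, where $k$ is a large constant, and let $\Pi=\Pi^B\ox\Pi^E$. Since $x$ and $y$ have mean zero, $\Pi^BX$ and $\Pi^EY$ have norm $2^{o(n)}$. Regard the functions in Lemma~\ref{lem:filter} as diagonal operators, and define
\[
O:=\sum_{i=1}^Nf_i\Pi^BX\ox h_i\Pi^EY .
\]
Then $\|O\|\le2^{o(n)}$ and $O\Psi=\Pi V'^{\ox n}TZ\psi$.

Write $TZ\psi/\sqrt\mu=\varphi+\varphi'$, where $\varphi$ collects the types within distance $\delta$ of $p$. Then $\|\varphi\|\ge1$. For large $k$, Hoeffding's inequality gives $\|(\1-\Pi)V'^{\ox n}\varphi\|=o(1)\|\varphi\|$. By the injectivity in (R4) and Hoeffding's inequality, there are constants $k',k''>0$, valid for all $W'$ near $W$, such that an input of type $p'$ with $|p'-p|\ge k'\delta$ passes $\Pi$ with probability $O(2^{-nk''|p'-p|^2})$. We choose $\lambda<k''$. Then
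\[
\|\Pi V'^{\ox n}\varphi'\|^2\le\mathrm{poly}(n)\exp(-2n^{5/12})\,2^{\lambda k'^2n^{1/3}}=o(1).
\]
Together with Eq.~\eqref{eq:zeta} and the decay of $\varepsilon_n/\mu$, this shows that
\begin{equation}\label{eq:close}
\zeta':=\frac{O\zeta}{\sqrt\mu\,\|\varphi\|}=\Theta+o(1),\qquad\Theta:=\frac{V'^{\ox n}\varphi}{\|\varphi\|}.
\end{equation}

We estimate $H(K|E^nF)_\Theta$ in two ways. The vector $O\zeta$ is a sum of $N$ vectors $\zeta_i$, so $\proj{O\zeta}\le N\sum_i\proj{\zeta_i}$. Tracing out Bob's side and using Eq.~\eqref{eq:zeta}, we find $\zeta'_{KE^nF}\le(\1_K/M)\ox G$ for a positive operator $G$ with
\[
\tr G\le2^{o(n)}\mu^{-1}\tr[\Pi^E\Psi_{E^n}]\le2^{ng(Q_E)+o(n)}.
\]
The last step uses Eq.~\eqref{eq:env} and the continuity of $g$. The conditional entropy is at least the conditional min-entropy. So Eq.~\eqref{eq:close} and the Alicki--Fannes inequality~\cite{AF} give
\begin{equation}\label{eq:Hlow}
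H(K|E^nF)_\Theta\ge nr-ng(Q_E)-o(n).
\end{equation}

On the other hand, $V'$ is degradable when $\lambda$ is small. In the pure state $\Theta$ we thus have $H(F|E^n)\ge H(F|B^n)$, while $H(F|E^n)+H(F|B^n)\ge0$ by weak monotonicity. Hence $H(F|E^n)\ge0$. Let $\bar p$ be the mean type of $\varphi/\|\varphi\|$ and $\bar Q=\bar p\times W'$. Degradability also gives $D(\Theta_{B^n}\|\bar Q_B^{\ox n})\ge D(\Theta_{E^n}\|\bar Q_E^{\ox n})$. Therefore
\begin{align*}
H(K|E^nF)_\Theta&=H(B^n)-H(E^nF)\\
&\le H(B^n)-H(E^n)\le n\,c(\bar Q).
\end{align*}
Since $|\bar p-p|\le\delta$, comparison with Eq.~\eqref{eq:Hlow} and (c) yields $r\le c(Q)+g(Q_E)+o(1)\le t+o(1)$. This contradicts $t=r-2\eta$, and proves Eq.~\eqref{eq:claim}.
\qed

\emph{Discussion}---We have found the high-rate reliability functions of quantum and of entanglement-assisted communication for regular shift channels, which include all non-unitary degradable qubit channels of positive quantum capacity. For these channels the question of Ref.~\cite{LY} has a positive answer, provided that Eq.~\eqref{eq:cq} is replaced by Eq.~\eqref{eq:L}. The input states in the proof of Theorem~\ref{thm:lower} are mixtures of tensor powers. This agrees with the finding of Ref.~\cite{CB} that classical correlations across channel uses already produce superadditivity. Theorem~\ref{thm:exact} shows that, in its range, no other correlations give a further gain.

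Several questions remain. Our critical value comes from a perturbative argument and is not explicit, and we make no claim of tightness below it. One would like to know whether Eq.~\eqref{eq:exact} persists for as long as the optimal orders stay above $\frac12$.

The upper bound also uses that the environment states of diagonal inputs commute. We do not know whether the ladder exponent is tight near the capacity for all degradable channels, or, with entanglement assistance, for all channels. Finally, masking is a property of fidelity and not of a particular task, so it may be relevant to the exponents of private communication as well.

\section*{Appendices}

\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\emph{Appendix A: basic concepts and results}---We use the following facts about types~\cite{Csiszar}. There are $\mathrm{poly}(n)$ types, and the class of type $p$ has size $2^{nH(p)}$ up to a polynomial factor. Given an input of type $Q_A$, the channel $W$ produces the joint type $Q$ with probability between $2^{-n\Delta(Q)}/\mathrm{poly}(n)$ and $2^{-n\Delta(Q)}$.

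The sandwiched divergence of order $\beta>1$ is
\[
\widetilde D_\beta(\varrho\|S)=\tfrac1{\beta-1}\log\tr\big[\big(S^{\frac{1-\beta}{2\beta}}\varrho\,S^{\frac{1-\beta}{2\beta}}\big)^\beta\big].
\]
It is additive on tensor products and does not increase under channels. A pinching with $k$ blocks maps $\varrho\ge0$ to an operator that is at least $\varrho/k$. See Ref.~\cite{Tomamichel} for these facts and for the properties of fidelity used below.

The Bures distance of positive operators, defined by $d(G,S)^2=\tr G+\tr S-2\|\sqrt G\sqrt S\|_1$, is a metric. By Uhlmann's theorem it is the least distance from a given purification of $G$ to a purification of $S$, in a large enough space. In particular $d(G,G+G')^2\le\tr G'$ for $G'\ge0$. For $S>0$,
\begin{equation}\label{eq:chi2}
d(G,S)\le\|S^{-1/4}(G-S)S^{-1/4}\|_2 .
\end{equation}
To see this, apply a measurement that preserves the fidelity, use $(\sqrt u-\sqrt w)^2\le(u-w)^2/w$, and then use data processing for $\widetilde D_2$.

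For shift channels, $J_\alpha$ has a variational form.

\begin{lemma}\label{lem:var}
Let $\cN$ be a shift channel, let $\rho,\omega$ be diagonal and of full rank, and put $\beta=1-\alpha$ and $\gamma=\beta/(1+\kappa\beta)$. Then $\gamma J_\alpha(\rho,\omega)$ is the minimum over $Q$ of the convex function
\begin{equation}\label{eq:var}
D(Q\|\rho\times W)+\gamma\big[c(Q)-\kappa\Delta(Q)-D(Q_E\|\omega W)\big].
\end{equation}
The unique minimizer is $Q(a,e)\propto f(a,e)f_B(a-e)^{\beta/\alpha}$, where
\[
f(a,e)=\rho(a)^{1+\kappa\beta}\,W(e|a)\,(\omega W)(e)^{-\beta}
\]
and $f_B(b)=\sum_{a-e=b}f(a,e)$. In particular, $J_\alpha(\rho,\omega)\le C$.
\end{lemma}

\begin{proof}
The operator $\Xi$ in Eq.~\eqref{eq:J} is diagonal with entries $f_B(b)$. Expanding the entropies shows that Eq.~\eqref{eq:var} equals $(\gamma/\beta)[D(Q\|f)+\beta H(Q_B)]$. This is convex because $H(Q_B)-H(Q)$ is. For fixed $Q_B$, the bracket is minimized by taking $Q$ proportional to $f$ for each $b$. It then equals $\alpha D(Q_B\|f_B^{1/\alpha})$, whose minimum is $-\alpha\log\sum_bf_B(b)^{1/\alpha}=\beta J_\alpha(\rho,\omega)$. For the last statement, take $Q=\rho\times W$.
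\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{B.\arabic{equation}}

\emph{Appendix B: proof of Lemma~\ref{lem:oneshot}}---Put $\vartheta=\|\Psi''\|^2+MZ$, which we may assume is below $1/48$. Let
\[
\sigma:=\Psi'_E+\Psi''_E\ge\tfrac12\Psi_E>0 .
\]
Let $Z_\sigma$ be defined by Eq.~\eqref{eq:Z} with $\sigma$ in place of $\Psi_E$. By operator monotonicity, $Z_\sigma\le2Z$.

Take $\kappa=0$. Let $K$ have dimension $M$, and let $G:R\to K$ have independent complex Gaussian entries of mean zero and variance $1/M$. For Hermitian $H$ on $RE$, Wick's formula gives
\begin{align*}
\mathbb E\,GHG^\dg&=(\1_K/M)\ox\tr_RH,\\
\mathbb E\,\|GHG^\dg-\mathbb E\,GHG^\dg\|_2^2&=\|H\|_2^2 .
\end{align*}
Put $S=(\1_K/M)\ox\sigma$. The operator
\[
S':=(G\Psi')_{KE}+(\1_K/M)\ox\Psi''_E
\]
has mean $S$. By Eq.~\eqref{eq:chi2} and the formula above with $H=\sigma^{-1/4}\Psi'_{RE}\sigma^{-1/4}$, we get $\mathbb E\,d(S',S)^2\le MZ_\sigma$. Also
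\[
d\big((G\Psi)_{KE},S'\big)\le\|G\Psi''\|+\|\Psi''\|,
\]
and $\mathbb E\|G\Psi''\|^2=\|\Psi''\|^2$. Hence some $G$ has $d((G\Psi)_{KE},S)^2\le6\vartheta$.

Since $\tr S\ge\frac12$, the normalized versions of these two operators are within purified distance $\sqrt{12\vartheta}$. The normalized vector $G\Psi$ is the image under $V$ of a state $\varphi_{KA}$. By Uhlmann's theorem, Bob can decode the output of $\varphi$ to within purified distance $\sqrt{12\vartheta}$ of $\Phi$. The marginal $\varphi_K$ is equally close to $\1_K/M$, so some encoder maps $\Phi$ to within the same distance of $\varphi$. By the triangle inequality, the resulting code has error at most $48\vartheta$.

Take $\kappa=1$, and write $\Psi=V\psi$. Alice and Bob share $M$ copies of $\psi_{RA}$, and for message $i$ Alice sends $A_i$. Regard the vector $\Psi_{R_iBE}\ox\psi^{\ox(M-1)}$ as an operator $X_i$ from the systems that Bob does not hold to $R^MB$. Bob's state is then $X_iX_i^\dg$. The decomposition of $\Psi$ gives $X_i=X_i'+X_i''$. Form the block row $X=(X_1,\ldots,X_M)=X'+X''$, and let
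\[
S=\bigoplus\nolimits_iS_i,\qquad S_i=X_i'^\dg X_i'+X_i''^\dg X_i''.
\]
Up to a transpose, $S_i=\sigma\ox\psi_A^{\ox(M-1)}$. Consequently
\[
Y_i:=X_i'S_i^{-1/2}X_i'^\dg
\]
equals $\tr_E[\sigma^{-1/2}\proj{\Psi'}]$ on $R_iB$, tensored with $\Psi_R^{1/2}$ on every other copy of $R$. So $\tr Y_iY_j=Z_\sigma$ for $i\ne j$.

The operator $S':=X'^\dg X'+\bigoplus_iX_i''^\dg X_i''$ has the same diagonal blocks as $S$. Thus Eq.~\eqref{eq:chi2} gives $d(S',S)^2\le\sum_{i\ne j}\tr Y_iY_j\le2M^2Z$. Also $d(X^\dg X,S')\le2\|X''\|_2=2\sqrt M\|\Psi''\|$. Hence $d(X^\dg X,S)^2\le8M\vartheta$.

After enlarging Bob's space, Uhlmann's theorem provides a row $\widetilde X$ with $\widetilde X^\dg\widetilde X=S$ and $\|X-\widetilde X\|_2^2\le8M\vartheta$. The ranges of the blocks $\widetilde X_i$ are orthogonal. Measuring the projectors onto them has average error at most $\|X-\widetilde X\|_2^2/M\le8\vartheta$.
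\qed

\setcounter{equation}{0}
\renewcommand{\theequation}{C.\arabic{equation}}

\emph{Appendix C: proof of Lemma~\ref{lem:key} and Lemma~\ref{lem:filter}}---We obtain the potential as the value of a discounted game, by a contraction argument in the manner of Shapley~\cite{Shapley}. The main work is to show that it is smooth enough for a single ladder to attain it.

Call $U$ \emph{$\lambda$-semiconcave} if $U-\lambda|\cdot|^2$ is concave. A continuous function on a convex set has this property if at every point it is touched from above, locally, by a function that has it. Gradients are taken along the probability simplex, so they are defined up to an additive constant.

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\epsilon=C-t$, $\theta=1/(2+\kappa)$, $\tau^*=p^*W$, and
\[
\Omega:=\{p:c(p\times W)>C-2\epsilon\}.
\]
In this proof $o(1)$ refers to $\epsilon\to0$ and is uniform in everything else. By (R1), $p=p^*+o(1)$ on $\Omega$.

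If the rows of $W$ are linearly independent, the Hessian of $\omega\mapsto D(\tau^*\|\omega W)$ at $p^*$ is positive definite. We can then fix $\lambda_0,\Lambda>0$ such that
\begin{equation}\label{eq:joint}
\lambda_0|\omega|^2-D(\tau\|\omega W)-\Lambda|\tau|^2
\end{equation}
is jointly concave near $(p^*,\tau^*)$. If the rows are equal, take $\lambda_0=\Lambda=1$.

Let $\cU$ be the set of continuous $\lambda_0$-semiconcave functions $U$ on the distributions on $\cA$ that satisfy $0\le U\le\epsilon$ and vanish outside $\Omega$. It is nonempty and complete in the supremum norm. For $U\in\cU$, define
\begin{align}
g(\tau)&:=\max_\omega\,[U(\omega)-D(\tau\|\omega W)],\label{eq:g}\\
\chi(Q)&:=c(Q)-\kappa\Delta(Q)+g(Q_E)-t,\\
v(p)&:=\min_{Q:\,Q_A=p}\big[\Delta(Q)+\theta\max\{\chi(Q),0\}\big],\label{eq:v}\\
\widehat U(\rho)&:=\min_p\,[v(p)+D(p\|\rho)].\label{eq:Uhat}
\end{align}
The map $U\mapsto\widehat U$ contracts distances by the factor $\theta$. Steps 1--4 show that it preserves $\cU$ when $\epsilon$ is small.

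\emph{Step 1: convexity.} The function $g-H$ is a bounded supremum of affine functions. So it is convex and lower semicontinuous, and hence continuous on the simplex~\cite[Theorem 10.2]{Rockafellar}. For $0\le\gamma\le\theta$, the function $\Delta(Q)+\gamma\chi(Q)-H(Q_A)$ equals
\begin{equation}\label{eq:convex}
-(1-\kappa\gamma)H(Q)+\gamma H(Q_B)+\gamma(g-H)(Q_E)
\end{equation}
up to affine terms. This is convex, since $\gamma\le1-\kappa\gamma$. Maximizing over $\gamma$ and minimizing over $Q$ with $Q_A=p$, we see that $v-H$ is convex and lower semicontinuous. So $v$ is continuous too.

Since $g\le\epsilon$, we have $\chi(p\times W)\le2\epsilon$ for all $p$, and $\chi(p\times W)\le0$ outside $\Omega$. Thus $0\le\widehat U\le v\le\epsilon$, and both functions vanish outside $\Omega$. As $\widehat U$ is continuous at distributions of full support, it is continuous everywhere.

\emph{Step 2: smoothness of $g$.} Suppose that the rows of $W$ are linearly independent. A maximizer $\omega$ in Eq.~\eqref{eq:g} obeys $D(\tau\|\omega W)\le\epsilon+D(\tau\|\tau^*)$, so it is near $p^*$ when $\tau$ is near $\tau^*$. Add the concave function $U(\omega)-\lambda_0|\omega|^2$ to Eq.~\eqref{eq:joint} and maximize over $\omega$ in a small ball around $p^*$. This shows that $g$ is $\Lambda$-semiconcave on a fixed neighbourhood of $\tau^*$. If the rows are equal, then $g(\tau)=\max U-D(\tau\|\tau^*)$ is concave, and we choose the maximizer $\omega$ in $\Omega$.

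In both cases $g$ is also touched from below at $\tau$ by the smooth function $U(\omega)-D(\cdot\|\omega W)$. So near $\tau^*$ it is differentiable, with the gradient of that function. In particular $\nabla g(\tau)=o(1)$ when $\tau=\tau^*+o(1)$.

\emph{Step 3: semiconcavity of $v$.} Let $p$ be in the closure of $\Omega$, and let $Q$ attain Eq.~\eqref{eq:v}. Since $\Delta(Q)\le\epsilon$, we have $Q=Q^*+o(1)$. Therefore
\[
\nabla\Delta(Q)=o(1),\qquad\nabla\chi(Q)=\nabla c(Q^*)+o(1).
\]
By (R2) there is a fixed signed measure $\xi$ on $\cS$ with $\xi_A=0$ and $\nabla c(Q^*)\cdot\xi=-1$. If $\chi(Q)$ were positive, a small step along $\xi$ would lower the objective in Eq.~\eqref{eq:v}. So
\begin{equation}\label{eq:feas}
\chi(Q)\le0,\qquad v(p)=\Delta(Q).
\end{equation}

By Step 2, there is a constant $\Lambda'$ such that near $Q^*$,
\[
\chi(Q')\le\chi(Q)+\nabla\chi(Q)\cdot(Q'-Q)+\Lambda'|Q'-Q|^2 .
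\]
For a small vector $h$ on $\cA$ with sum zero, set
\[
Q_h:=Q+h\times W+\big(l(h)+8\Lambda'|h|^2\big)\xi,
\]
where the linear form $l$ is defined by
\[
\nabla\chi(Q)\cdot\big(h\times W+l(h)\xi\big)=0 .
\]
As $p^*$ is an interior maximizer, $\nabla c(Q^*)\cdot(h\times W)=0$, and so $|l|=o(1)$. For small $h$ we have $|Q_h-Q|\le2|h|$, and $\nabla\chi(Q)\cdot\xi\le-\frac12$. It follows that $\chi(Q_h)\le0$. Hence $v(p+h)\le\Delta(Q_h)$, with equality at $h=0$.

The Hessian of $h\mapsto\Delta(Q_h)$ at $0$ is $o(1)$. Indeed, $\nabla\Delta(Q)$ and $l$ are $o(1)$, and the second derivative of $\Delta$ at $Q^*$ along $h\times W$ vanishes, because $\Delta(p'\times W)=0$ for all $p'$. Outside the closure of $\Omega$, the function $v$ is locally zero. So $v$ is $o(1)$-semiconcave on the whole simplex.

\emph{Step 4: the fixed point.} Let $\rho$ be in the closure of $\Omega$, and let $p$ attain Eq.~\eqref{eq:Uhat}. Then $p=\rho+o(1)$, and
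\[
\widehat U(\rho+h)\le v(p+h)+D(p+h\|\rho+h),
\]
with equality at $h=0$. The last term has Hessian $o(1)$, since it vanishes identically when $p=\rho$. So $\widehat U$ is $o(1)$-semiconcave, and $\widehat U\in\cU$ for small $\epsilon$. From now on $U=\widehat U$ is the fixed point, and $v$ and $g$ are the associated functions.

\emph{Step 5: properties (a) and (b).} The continuous convex function $v-H$ is the supremum of its affine minorants. Every affine function on the simplex is a constant plus $\sum_ap(a)\log\rho(a)$ for some $\rho$. So Eq.~\eqref{eq:Uhat} inverts to
\begin{equation}\label{eq:invert}
v(p)=\sup_\rho\,[U(\rho)-D(p\|\rho)].
\end{equation}
Property (b) follows, because
\[
D(Q_A\|\rho)+\Delta(Q)=D(Q\|\rho\times W)\ge D(Q_E\|\rho W).
\]

Next, let $U(\rho)>0$, so that $\rho\in\Omega$. By Eqs.~\eqref{eq:v} and \eqref{eq:Uhat},
\begin{equation}\label{eq:saddle}
U(\rho)=\min_Q\max_{0\le\gamma\le\theta}\,[D(Q\|\rho\times W)+\gamma\chi(Q)].
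\end{equation}
The bracket is affine in $\gamma$, and convex in $Q$ by Eq.~\eqref{eq:convex}. So any minimizer $Q$ forms a saddle point with some $\gamma$, and $\gamma>0$ since $U(\rho)>0$. Also $Q=Q^*+o(1)$ has full support on $\cS$.

Let $\omega$ be the maximizer of Step 2 at $\tau=Q_E$, and replace $g$ in the bracket by $U(\omega)-D(\cdot\|\omega W)$. This changes neither the value nor the gradient at $Q$. The new function is Eq.~\eqref{eq:var} plus a constant, so it is convex and $Q$ minimizes it. By Lemma~\ref{lem:var},
\begin{equation}\label{eq:bellman}
U(\rho)=\gamma\,[J_\alpha(\rho,\omega)-t+U(\omega)],
\end{equation}
where $\alpha\in[\frac12,1)$ corresponds to $\gamma$. Iterate Eq.~\eqref{eq:bellman}, starting from a maximizer of $U$ and stopping if $U(\omega)=0$. The remainder after $m$ steps is at most $\theta^m\epsilon$. So $\max U\le\Sigma(t)$, and (a) follows from Eq.~\eqref{eq:invert}.

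\emph{Step 6: properties (c) and (d).} Take $\epsilon$ so small that $v$ is $\lambda$-semiconcave. If $v(p)=0$, then $\chi(p\times W)\le0$, and we take $W'=W$ and $x=y=z=0$. Here $p$ is an interior minimum of $v$, or $v$ vanishes near $p$. In either case semiconcavity gives $v(p')\le\lambda|p'-p|^2$.

If $v(p)>0$, let $Q=p\times W'$ attain Eq.~\eqref{eq:v}. Then $W'=W+o(1)$, and (c) is Eq.~\eqref{eq:feas}. Now let $\kappa=0$. Since $p$ is interior, some $\rho$ of full support attains Eq.~\eqref{eq:invert}. So $v$ is touched from below at $p$ by $U(\rho)-D(\cdot\|\rho)$, and $\nabla v(p)=-\log(p/\rho)$. Moreover $U(\rho)>0$, and $Q$ attains Eq.~\eqref{eq:saddle} for this $\rho$. By Step 5 and Lemma~\ref{lem:var},
\[
Q(a,e)=\rho(a)W(e|a)\,2^{x(a-e)+y(e)+z_0}
\]
with a constant $z_0$ and uniformly bounded $x,y$ of mean zero. Put $z=\log(p/\rho)-z_0$. Then $W'$ has the form in (d), and $v(p)=\Delta(Q)=-\sum_ap(a)z(a)$. Thus the $\lambda$-semiconcave function $p'\mapsto v(p')+\sum_ap'(a)z(a)$ vanishes at $p$ together with its gradient. This gives (d).
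\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:filter}]
Let $\delta=n^{-1/3}$ and $k=\lceil n^{3/4}\rceil$, and let $T_k$ be the Chebyshev polynomial of degree $k$. Set
\[
T(p'):=\frac{T_k(1+\delta^2-|p'-p|^2)}{T_k(1+\delta^2)} .
\]
The argument in the numerator lies in $[-1,1+\delta^2]$, and in $[-1,1]$ if $|p'-p|\ge\delta$. Since $T_k(1+\delta^2)\ge T_k(\cosh\delta)\ge\frac12\exp(k\delta)$, the stated bounds on $T$ follow.

As a function of $a^n$, $T$ is a sum of terms that depend on at most $2k$ positions each. Identify $\cA$ with a cyclic group in any way, and expand $T$ in characters of $\cA^n$. Only characters that depend on at most $2k$ positions occur. There are $2^{O(k\log n)}$ of them, and their coefficients have modulus at most $1$. In each one substitute $a^n=b^n+e^n$, and sum over the at most $|\cE|^{2k}$ values of $e^n$ on the relevant positions. This gives Eq.~\eqref{eq:filter}.
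\end{proof}

\setcounter{equation}{0}
\renewcommand{\theequation}{D.\arabic{equation}}

\emph{Appendix D: proof of Corollary~\ref{cor:qubit}}---We use two known results. A degradable channel with qubit output has at most two Kraus operators~\cite{CRS}. A qubit channel with at most two Kraus operators is unitarily equivalent to a shift channel on $\mathbb Z_2$ with trivial phases. Writing $\eta_a=W(1|a)$, it is degradable if
\begin{equation}\label{eq:deg}
(1-2\eta_0)(1-2\eta_1)>0,
\end{equation}
and has zero quantum capacity otherwise~\cite{WPG}. Amplitude damping has $\eta_0=0$ and damping probability $\eta_1$.

We check regularity for the channels in (i) and (ii). Condition (R3) is automatic for two rows. When $\kappa=0$, Eq.~\eqref{eq:deg} holds. It is an open condition, and it implies $\eta_0+\eta_1\ne1$, which is the injectivity in (R4).

The function $c(p\times W)$ is concave on $[0,1]$, analytic in the interior, zero at both ends, and positive somewhere. Two maximizers would force it to be constant. This gives (R1).

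Since the channel is not unitary, some $a$ has $0<\eta_a<1$. If the ratio in (R2) did not depend on $e$ for this $a$, we would have $Q^*_E(e)=Q^*_B(a-e)$ for both $e$. As $p^*$ has full support, this equation reduces to $\eta_{1-a}=\frac12$. That is excluded by Eq.~\eqref{eq:deg} in (i), and by $a=1$, $\eta_0=0$ in (ii).

It remains to prove Eq.~\eqref{eq:strict}. The function $J_\alpha(\rho,\omega)$ extends smoothly to $\alpha=1$, where it equals
\[
I(\rho)-D(\cN^c(\rho)\|\cN^c(\omega)).
\]
Here $I(\rho)$ is the coherent or the mutual information. The argument for (R1), applied to chords of the Bloch ball, shows that $p^*$ is the unique maximizer of $I$ among all states. By Eq.~\eqref{eq:dual} and the monotonicity of $\widetilde D$ in its order, $J_\alpha(\rho,\rho)\le I(\rho)$. By Lemma~\ref{lem:var} and (R2), $J_\alpha(p^*,p^*)<C$ for $\alpha<1$.

For $0<r<C$, the supremum in Eq.~\eqref{eq:strict} is therefore positive and attained at some $(\alpha,\rho)$ with $\alpha<1$ and $\rho$ of full rank. These maximizers tend to $(1,p^*)$ as $r\to C$.

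Let $\partial_1$ and $\partial_2$ be the derivatives of $J_\alpha$ in its two arguments along $\proj1-\proj0$. At the maximizer, $\partial_1J_\alpha+\partial_2J_\alpha=0$. If $\partial_2J_\alpha\ne0$, then changing only $\rho_0$ in the constant ladder strictly increases its limiting value, and Theorem~\ref{thm:lower} gives Eq.~\eqref{eq:strict}.

The smooth function $\partial_2J_\alpha(\rho,\rho)$ vanishes identically at $\alpha=1$. So it suffices to show that its derivative in $\alpha$ at $(1,p^*)$ is nonzero. By Lemma~\ref{lem:var},
\[
\partial_2J_\alpha(p^*,p^*)=\frac{\eta_1}{\ln2}\cdot\frac{Q_E(1)-Q^*_E(1)}{Q^*_E(0)\,Q^*_E(1)},
\]
where the minimizer is $Q=Q^*\,2^{(1-\alpha)(C-\imath)+O((1-\alpha)^2)}$, with
\[
\imath(a,e)=\log\frac{Q^*_E(e)}{Q^*_B(a-e)\,p^*(a)^\kappa}.
\]
The only point of $\cS$ with $e=1$ is $(1,1)$. There $Q^*_E(1)/p^*(1)^\kappa\le\eta_1<Q^*_B(0)$, so $\imath(1,1)<0<C$. The derivative is thus nonzero.
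\qed

\end{document}
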